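# A weight-independent globalization of the modified Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Levenberg–Marquardt (LM) method takes two steps with one Jacobian and accepts them by a ratio test on $\|F\|^2$. We keep the two steps, but fix the LM parameter by a scalar equation and take the optimal value of the LM subproblem as the merit function. Suppose the Jacobian $J$ is Lipschitz continuous relative to $(I+JJ^T)^{1/2}$. Then the new algorithm comes within $\varepsilon$ of an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations, with no bound on $\|J\|$ and no rank condition. It also keeps cubic convergence under the local error bound condition. For $F=(\kappa c,g)$, where $c'$ has uniformly full row rank, $g'$ is bounded and both are Lipschitz, the iteration bound is independent of $\kappa\ge1$ from every starting point. On Rosenbrock's system the original test needs at least a constant times $\kappa^{2/3}$ iterations from a fixed starting point, whatever LM parameters are used.

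## 1. Introduction

We consider the system
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^q$ is continuously differentiable with Jacobian $J$. If (1.1) has no solution, we look for a stationary point of $\|F\|^2$. All norms are 2-norms, and $F_k=F(x_k)$, $J_k=J(x_k)$.

The LM method computes $d_k$ from
$$(J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k.\tag{1.2}$$
For suitable $\lambda_k$ it converges quadratically under a local error bound, which allows singular Jacobians [9, 19]. The modified LM method of Fan [6] also solves
$$(J_k^TJ_k+\lambda_kI)\hat d_k=-J_k^TF(y_k),\qquad y_k=x_k+d_k,\tag{1.3}$$
and tries the step $s_k=d_k+\hat d_k$. With $\lambda_k=\mu_k\|F_k\|^\delta$, $\delta\in[1,2]$, the convergence is cubic. The step is accepted if $\|F_k\|^2-\|F(x_k+s_k)\|^2\ge p_0\,Pred_k$, where $0<p_0<1$ and
$$Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+J_k\hat d_k\|^2.\tag{1.4}$$
Versions with more steps and with a line search are given in [7, 8].

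The second half of (1.4) is large whenever $\hat d_k$ repairs a large residual at $y_k$, so a good step can be rejected for this reason alone. This matters for weighted systems
$$F(x)=\begin{pmatrix}Wc(x)\\ g(x)\end{pmatrix}\tag{1.5}$$
with large $W$, where $\|F\|^2$ has a narrow curved valley along $\{c=0\}$. We therefore ask whether the steps (1.2)–(1.3) can be globalized, with the same evaluations per iteration, so that the number of iterations does not depend on the weights.

The known complexity bounds for LM and related methods [2, 5, 13, 14, 18] grow with the Lipschitz constant of $J$, hence with $W$. Yudin and Gasnikov [20] showed that this growth is unavoidable for Gauss–Newton-type methods on the whole class of Lipschitz Jacobians. Higher-order corrections speed up the LM method in valleys [3, 12, 17], but the iteration counts measured by Brooks [3] still grow like powers of the weight.

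Affine covariant Newton methods [4, 15] are insensitive to weights. However, their theory needs an inverse of the whole Jacobian or a contractive substitute, and their natural monotonicity test can cycle [1]. The Gauss–Newton method of [10] handles very large weights, but is given them explicitly.

We answer the question affirmatively by changing the merit function and the rule for $\lambda_k$. The new algorithm sees only $F$ and $J$, and uses two function values and one Jacobian per iteration. Our results are as follows.

- Under a relative Lipschitz condition on $J$, all but $O(\varepsilon^{-2})$ iterates lie within $\varepsilon$ of a point $z$ with $\|J(z)^TF(z)\|\le\varepsilon$. The constant involves neither $\|J\|$ nor its rank (Theorem 2.6).
- Under the same condition, the convergence is cubic if the iterates accumulate at a solution with a local error bound (Theorem 3.1).
- Let $c'$ have uniformly full row rank, let $g'$ be bounded, and let both be Lipschitz. Then the bound is independent of $W$ if $c(x_1)=0$, and from any $x_1$ if $W=\kappa I$, $\kappa\ge1$ (Theorem 4.3).
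- On Rosenbrock's system with weight $\kappa$, started at $(-2,4)$, the new algorithm reaches distance $\varepsilon$ from the solution in $C+\log_3\ln(1/\varepsilon)$ iterations, with $C$ independent of $\kappa$. The test based on (1.4) needs at least $(p_0\kappa^2/144)^{1/3}$ iterations to reach distance one (Theorem 4.4).

Several ingredients have precedents. The optimal value of a subproblem serves as a merit function in the forward–backward envelope [16]. An LM parameter tied to the linearized residual arises in Nesterov's method [14]. Measuring stationarity at a nearby point follows [5]. Our Lipschitz condition is related to affine covariant conditions [4], range invariance [11] and $(L_0,L_1)$-smoothness [21].

Section 2 presents the algorithm and its global complexity. Section 3 treats cubic convergence. Section 4 applies the results to (1.5) and examines the ratio tests of [6].

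## 2. The algorithm and its global complexity

### 2.1. A new merit function and the algorithm

For $\lambda>0$ define
$$\psi(x,\lambda)=\min_v\big\{\|F(x)+J(x)v\|^2+\lambda\|v\|^2\big\},\qquad \omega(x,\lambda)=F(x)^T\big(J(x)J(x)^T+\lambda I\big)^{-1}F(x).$$
The minimizer is the LM step $d$, and substituting it gives $\psi=\lambda\omega$. The function $\psi$ is nondecreasing in $\lambda$ and at most $\|F(x)\|^2$.

If $F(x)\ne0$, then $\omega(x,\cdot)$ is continuous and decreases strictly to zero. Hence for each $\mu>0$ the equation
$$\mu^2\,\omega(x,\lambda)=\min\{1,\lambda\}\tag{2.1}$$
has a unique root $\lambda(x,\mu)>0$. Put $h(x,\mu)=\psi(x,\lambda(x,\mu))^{1/2}$, and set $\lambda=h=0$ if $F(x)=0$. At the root of (2.1),
$$\lambda=\max\{\mu h,(\mu h)^2\},\qquad h\le\|F(x)\|,\qquad \|d\|^2\le\omega\le\mu^{-2}.\tag{2.2}$$
Thus the rule resembles that of [6], with $h$ in place of $\|F\|$. The difference is that $h$ discounts the part of the residual that a short step can remove.

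**Algorithm 2.1.**

*Step 1.* Choose $x_1\in\mathbb R^n$, $\mu_1>0$ and $0<p_0<1$. Set $k=1$.

*Step 2.* If $J_k^TF_k=0$, stop. Set $\lambda_k=\lambda(x_k,\mu_k)$, solve (1.2) and (1.3), and set $s_k=d_k+\hat d_k$.

*Step 3.* Compute
$$r_k=\frac{\psi(x_k,\lambda_k)-\psi(x_k+s_k,\lambda_k)}{\lambda_k\|d_k\|^2}.$$
If $r_k\ge p_0$ and $\|\hat d_k\|\le2\|d_k\|$, accept the step: set $x_{k+1}=x_k+s_k$ and $\mu_{k+1}=\mu_k$.

*Step 4.* Otherwise reject it: set $\mu_{k+1}=4\mu_k$, and take $x_{k+1}=x_k$ if $h(x_k,\mu_{k+1})\le\|F_1\|$ and $x_{k+1}=x_1$ if not.

*Step 5.* Increase $k$ by one and return to Step 2.

An iteration evaluates $F(y_k)$, $F(x_k+s_k)$ and $J(x_k+s_k)$. The linear algebra is heavier than in [6] because of (2.1), but one singular value decomposition per Jacobian suffices. The sequence $\|F_k\|$ need not decrease.

Write $h_k=h(x_k,\mu_k)$. A *stage* is a maximal run of iterations with the same $\mu_k$. Only the last iteration of a stage can be rejected.

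**Lemma 2.2.** *We have $h_k\le\|F_1\|$ for all $k$. If iteration $k$ is accepted, then $\lambda_{k+1}\le\lambda_k$, $\|s_k\|\le3/\mu_k$, and*
$$h_{k+1}^2\le\psi(x_{k+1},\lambda_k)\le h_k^2-p_0\lambda_k\|d_k\|^2.\tag{2.3}$$

*Proof.* The second inequality of (2.3) is the test $r_k\ge p_0$. It gives $\mu_k^2\omega(x_{k+1},\lambda_k)\le\min\{1,\lambda_k\}$, so $\lambda_{k+1}\le\lambda_k$. The first inequality then follows from the monotonicity of $\psi$ in $\lambda$. The other claims follow from (2.2) and Steps 3 and 4. ∎

### 2.2. Acceptance of the trial step

**Assumption 2.3.** There is $L>0$ such that, whenever $\|y-x\|\le1/L$,
$$\big\|\big(I+J(x)J(x)^T\big)^{-1/2}\big(J(y)-J(x)\big)\big\|\le L\|y-x\|.$$

Every Jacobian with Lipschitz constant $L$ satisfies this assumption. For weighted systems, however, $L$ can be far smaller than the Lipschitz constant.

Fix $x$ and $\lambda>0$, and write $J=J(x)$. We use the notation
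$$K=JJ^T+\lambda I,\qquad B=K^{-1/2}J,\qquad P=I-BB^T=\lambda K^{-1},$$
$$u(v)=K^{-1/2}F(x+v),\qquad \nu(v)=u(v)-u(0)-Bv.$$
Note that $\|B\|\le1$ and $0\prec P\preceq I$. Put $u_0=u(0)$, $u_1=u(d)$ and $u_2=u(s)$, where $s=d+\hat d$. Then (1.2) and (1.3) become
$$d=-B^Tu_0,\quad u_1=Pu_0+\nu(d),\quad \hat d=-B^Tu_1,\quad u_2=Pu_1+\nu(s)-\nu(d).\tag{2.4}$$
We also set $a=\|u_0\|=\omega(x,\lambda)^{1/2}$ and $\rho=\|d\|\le a$.

Let $\ell\ge L\|K^{-1/2}(I+JJ^T)^{1/2}\|$. The choice $\ell=L/\sqrt{\min\{1,\lambda\}}$ is always admissible. For $\|v\|,\|v'\|\le1/L$, Assumption 2.3 and integration along a segment give
$$\|K^{-1/2}(J(x+v)-J)\|\le\ell\|v\|,\qquad \|\nu(v)-\nu(v')\|\le\tfrac\ell2(\|v\|+\|v'\|)\|v-v'\|.\tag{2.5}$$

To compare $\omega$ at $x$ and at $x+s$, let $E=K^{-1/2}(J(x+s)-J)$ and $S=BE^T+EB^T$. Then
$$K^{-1/2}\big(J(x+s)J(x+s)^T+\lambda I\big)K^{-1/2}=I+S+EE^T\succeq I+S.$$
Therefore, if $\|E\|<1/2$,
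$$\omega(x+s,\lambda)\le u_2^T(I+S)^{-1}u_2.\tag{2.6}$$

The next lemma is the key estimate. Equation (2.1) was chosen so that the Kantorovich-type quantity $\ell a$ equals $L/\mu$ at every point, however large $F$ and $J$ are.

**Lemma 2.4.** *Under Assumption 2.3, iteration $k$ is accepted whenever $\mu_k\ge16L/(1-p_0)$. Consequently*
$$\mu_k\le\bar\mu:=\max\{\mu_1,\,64L/(1-p_0)\}$$
*for all $k$, and there are at most $N_s:=1+\log_4(\bar\mu/\mu_1)$ stages.*

*Proof.* Take $x=x_k$, $\lambda=\lambda_k$ and $\ell=L/\sqrt{\min\{1,\lambda\}}$. By (2.1), $\gamma:=\ell a=L/\mu_k\le1/16$. Since $BB^T=I-P$,
$$\|B^TP^ju_0\|\le\rho\quad(j\ge0),\qquad \|P^2u_0\|^2\le u_0^TPu_0=a^2-\rho^2.$$
We have $\rho\le1/\mu_k\le1/(16L)$, so (2.4) and (2.5) yield
$$\|\hat d\|\le\rho+\ell\rho^2/2\le1.04\rho,\qquad \|s\|\le2.04\rho\le1/L.$$
Moreover, $u_2-P^2u_0=\nu(s)-(I-P)\nu(d)$ has norm at most $3\ell\rho^2$. Hence
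$$\|u_2\|^2\le a^2-\rho^2+(6\gamma+9\gamma^2)\rho^2\le a^2-(1-7\gamma)\rho^2,\qquad \|B^Tu_2\|\le(1+3\gamma)\rho\le1.2\rho.$$
In particular, $\|u_2\|\le a$.

By (2.5), $\|E\|\le2.04\ell\rho\le0.13$ and $\|E\|a\le2.04\gamma\rho$. Inserting $(I+S)^{-1}=I-S+S(I+S)^{-1}S$ in (2.6), we obtain
$$\omega(x+s,\lambda)\le\|u_2\|^2+2\|E\|a\|B^Tu_2\|+\frac{4\|E\|^2a^2}{1-2\|E\|}\le a^2-(1-7\gamma)\rho^2+5\gamma\rho^2+2\gamma\rho^2.$$
Thus $r_k=(a^2-\omega(x+s,\lambda))/\rho^2\ge1-14\gamma\ge p_0$, and the step is accepted. The remaining claims follow from Step 4. ∎

### 2.3. Global complexity

For (1.5), the gradient at an iterate is dominated by its tiny distance from the floor of the valley. We therefore call $x$ *$\varepsilon$-nearly stationary* if there is $z$ with
$$\|z-x\|\le\varepsilon,\qquad\|J(z)^TF(z)\|\le\varepsilon.$$

**Lemma 2.5.** *Under Assumption 2.3, if $\|d_k\|\le1/(4L)$, there is $z$ such that*
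$$\|z-x_k\|\le2\|d_k\|,\qquad \|J(z)^TF(z)\|\le2\max\{1,\lambda_k\}(1+2L/\mu_1)\|d_k\|.$$

*Proof.* Use the notation of Section 2.2 with $x=x_k$, $\lambda=\max\{1,\lambda_k\}$ and $\ell=L$. Increasing $\lambda$ decreases both $\rho$ and $a$, so $\rho\le\|d_k\|$ and $a\le1/\mu_1$.

By (2.5), the map $v\mapsto-B^T(u_0+\nu(v))$ sends the ball $\|v\|\le2\rho$ into itself and has Lipschitz constant at most $1/2$ there. Let $v$ be its fixed point, $z=x+v$ and $w=u_0+\nu(v)$. Then $\|w\|\le a+\rho\le2/\mu_1$ and $u(v)=w+Bv=Pw$, that is, $F(z)=\lambda K^{-1/2}w$. Therefore
$$J(z)^TF(z)=-\lambda v+\lambda\big(K^{-1/2}(J(z)-J)\big)^Tw.$$
By (2.5), the norm of this vector is at most $\lambda\|v\|(1+L\|w\|)$. ∎

The contraction in this proof uses only $J_k$ and function values, so $z$ can be approximated without further Jacobians.

The starting point enters our bounds only through numbers $H>0$ and $n_0\ge0$ with the following property:
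$$\text{in each stage, at most } n_0 \text{ iterates satisfy } h_k>H.\tag{2.7}$$
By Lemma 2.2, one can always take $n_0=0$ and any $H\ge\|F_1\|$.

**Theorem 2.6.** *Let Assumption 2.3 and (2.7) hold. There is a constant $C$, depending only on $L,\mu_1,p_0,H,n_0$, such that for every $\varepsilon\in(0,1]$ all but at most $C\varepsilon^{-2}$ iterates are $\varepsilon$-nearly stationary. If in addition $\{J_k\}$ is bounded, then the algorithm stops or $\|J_k^TF_k\|\to0$.*

*Proof.* Consider an accepted iteration in a stage with parameter $\mu$, and put $t_k=\mu h_k$. By (2.2), $\lambda_k\ge t_k(1+t_k)/2$. Hence (2.3) gives
$$\frac{p_0\mu^2}{4}\|d_k\|^2\le\frac{t_k^2-t_{k+1}^2}{2t_k(1+t_k)}\le\frac{t_k-t_{k+1}}{1+t_k}\le\ln(1+t_k)-\ln(1+t_{k+1}).$$
Let $T$ be the set of accepted iterations with $h_k\le H$. We sum first within each stage and then over $\mu=4^j\mu_1$. Since $\ln(1+\mu H)/\mu$ decreases in $\mu$, we get
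$$\sum_{k\in T}\|d_k\|^2\le\frac{6\ln(1+\mu_1H)}{p_0\mu_1^2}.\tag{2.8}$$

At most $N_s(n_0+1)$ iterations lie outside $T$. For $k\in T$ we have $\lambda_k\le\bar\lambda:=\max\{1,\bar\mu^2H^2\}$. By Lemma 2.5, such an $x_k$ is $\varepsilon$-nearly stationary as soon as
$$\|d_k\|\le\min\Big\{\frac1{4L},\ \frac{\varepsilon}{2\bar\lambda(1+2L/\mu_1)}\Big\}.$$
By (2.8), this inequality fails at most $C\varepsilon^{-2}$ times.

Finally, (2.8) gives $d_k\to0$, and $\|J_k^TF_k\|\le(\|J_k\|^2+\lambda_k)\|d_k\|$. This proves the last claim. ∎

## 3. Cubic convergence

### 3.1. Convergence under the local error bound condition

Let $X^*$ be the solution set of (1.1), and let $\tau(x)=\operatorname{dist}(x,X^*)$. We show that (2.1) makes $\lambda_k$ comparable to $\|F_k\|^2$ near a solution. The rest of the argument follows [6, 19].

**Theorem 3.1.** *Let Assumption 2.3 hold. Suppose that $\{x_k\}$ has an accumulation point $x^*\in X^*$, and that $\|F(x)\|\ge c_1\tau(x)$ near $x^*$ for some $c_1>0$. Then $x_k\to x^*$ and*
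$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^3).$$

*Proof.* By Lemma 2.4, from some index on every step is accepted and $\mu_k=\mu$ is constant. Near $x^*$ the Jacobian is bounded, and hence Lipschitz by Assumption 2.3.

Let $x\notin X^*$ be close to $x^*$, and put $\tau=\tau(x)$ and $\lambda=\lambda(x,\mu)$. By (2.2), $\lambda<1$. Thus
$$\lambda=\mu^2a^2\ge\frac{\mu^2\|F(x)\|^2}{\|J\|^2+1}\ge c_2\tau^2$$
for some $c_2>0$.

Let $\|z-x\|=O(\tau)$, and let $\bar z$ be a solution nearest to $z$. Then $F(z)=J(z-\bar z)+O(\tau\cdot\tau(z))$. Since $\|B\|\le1$ and $\|K^{-1/2}\|=O(1/\tau)$,
$$\|K^{-1/2}F(z)\|=O(\tau(z)).\tag{3.1}$$
Taking $z=x$ shows that $a$, $\rho$ and $\sqrt\lambda$ are $O(\tau)$.

For every vector $w$ we have $\|Pw\|\le\sqrt\lambda\,\|K^{-1/2}w\|$. With $y=x+d$, it follows that
$$F(y)=PF(x)+O(\rho^2)=O(\tau^2),$$
so $\tau(y)=O(\tau^2)$. Now (3.1) with $z=y$ gives $\|\hat d\|\le\|u_1\|=O(\tau^2)$, and
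$$F(x+s)=PF(y)+O\big((\rho+\|\hat d\|)\|\hat d\|\big)=O(\tau^3).$$
Thus $\|s\|=O(\tau)$ and $\tau(x+s)=O(\tau^3)$.

Once an iterate with large index is close enough to $x^*$, these two estimates keep all later iterates in the neighbourhood and make the steps summable. The limit must be $x^*$, and
$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|s_j\|=O(\tau(x_{k+1}))=O(\|x_k-x^*\|^3).\qquad∎$$

### 3.2. A uniform estimate for Jacobians of full row rank

The constants in Theorem 3.1 depend on $\|J\|$. This dependence disappears when $J$ has full row rank. If the algorithm stops, we regard the sequence as constant from then on.

**Theorem 3.2.** *Let Assumption 2.3 and (2.7) hold, and suppose that $J_kJ_k^T\succeq\sigma^2I$ for all $k$, where $0<\sigma\le1$. Then $x_k$ converges to a solution $x^*$. For $0<\varepsilon\le1/3$,*
$$\|x_k-x^*\|\le\varepsilon\qquad\text{whenever}\qquad k\ge C+\log_3\ln(1/\varepsilon),$$
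*where $C$ depends only on $L,\sigma,\mu_1,p_0,H,n_0$.*

*Proof.* All constants below depend only on the listed quantities. Let $\lambda_0\in(0,\sigma^2]$ be a small constant, fixed later.

We have $\rho^2=u_0^T(I-P)u_0\ge\sigma^2a^2/(\sigma^2+\lambda)$. So (2.3) gives, for accepted iterations with $h_k\le H$,
$$h_{k+1}^2\le\Big(1-\frac{p_0\sigma^2}{\sigma^2+\bar\lambda}\Big)h_k^2.$$
By (2.2), $\lambda_k>\lambda_0$ implies $h_k>\lambda_0/\bar\mu$. Since there are at most $N_s$ stages, an index $k_0$ with $\lambda_{k_0}\le\lambda_0$ is reached after a bounded number of iterations.

Now let $\lambda=\lambda_k\le\lambda_0$. Then $a=\sqrt\lambda/\mu_k$ is small, $\|P\|\le\bar\mu^2a^2/\sigma^2$, and $\ell=2L/\sigma$ is admissible in (2.5). From (2.4) and (2.5) we obtain in turn
$$\|u_1\|=O(a^2),\qquad \|\hat d\|\le\min\{\|u_1\|,\ \rho+\ell\rho^2/2\},\qquad \|u_2\|=O(a^3).$$
For small $\lambda_0$ we have $\|\hat d\|\le2\rho$ and $\|E\|\le1/4$. Then (2.6) gives, again for small $\lambda_0$,
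$$\omega(x+s,\lambda)\le2\|u_2\|^2\le(1-p_0)a^2\le a^2-p_0\rho^2.$$
So the step is accepted, and $\lambda_{k+1}\le\lambda_0$.

Write $a_k$ for the value of $a$ at iteration $k$. Since $\lambda_k\le\sigma^2$, we have $J_{k+1}J_{k+1}^T+\lambda_kI\preceq2J_{k+1}J_{k+1}^T$. Hence $a_{k+1}^2\le2\omega(x_{k+1},\lambda_k)$, and $a_{k+1}\le C_1a_k^3$ for a constant $C_1\ge16$.

Choose $\lambda_0$ so small that also $C_1\lambda_0/\mu_1^2\le e^{-2}$. Then $\sqrt{C_1}\,a_{k_0+j}\le e^{-3^j}$ for all $j\ge0$. Since $\|s_k\|\le3a_k$, the sequence converges to a point $x^*$, and
$$\|x_{k_0+j}-x^*\|\le4a_{k_0+j}\le e^{-3^j}.$$
Finally, $F(x^*)=0$ because $\|F_k\|\le(\|J_k\|^2+1)^{1/2}a_k$. ∎

## 4. Weighted systems

### 4.1. Bounds independent of the weights

**Assumption 4.1.** The map $F$ has the form (1.5). On $\mathbb R^n$, the derivatives $c'$ and $g'$ are Lipschitz with constants $L_c$ and $L_g$. Moreover, $c'c'^T\succeq\sigma_c^2I$ with $\sigma_c>0$, and $\|g'\|\le\Gamma$.

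No rank condition is placed on $g'$ or on $J$. Let $c'^+$ denote the pseudoinverse of $c'$, and put $Z=c'(x)^+(c'(y)-c'(x))$. Then
$$J(y)-J(x)=J(x)Z+\begin{pmatrix}0\\ g'(y)-g'(x)-g'(x)Z\end{pmatrix}.$$
Both $(I+JJ^T)^{-1/2}J$ and $(I+JJ^T)^{-1/2}$ have norm at most one. So Assumption 2.3 holds, for every $W$, with
$$L=\max\{1,\ L_g+(1+\Gamma)L_c/\sigma_c\}.\tag{4.1}$$

It remains to control (2.7). If $W=\kappa I$ and $c(x_1)\ne0$, then $h_1$ can be of order $\kappa$. The next lemma shows that $h_k$ falls to order one within a bounded number of iterations.

**Lemma 4.2.** *Let Assumption 4.1 hold with $W=\kappa I$, $\kappa\ge1$. There are $H$, $n_0$ and $\bar A$, independent of $\kappa$, such that (2.7) holds and $\|g(x_k)\|\le\bar A$ for all $k$.*

*Proof.* Put $f_0=\|(c(x_1),g(x_1))\|$, so that $h_k\le\kappa f_0$. Consider a stage with parameter $\mu$ whose first iterate satisfies $\|g\|\le A$. Number its iterates $j=0,1,\dots$. By Lemma 2.2, at iterate $j$,
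$$\|g+g'v\|\le A_j:=A+(3j+1)\Gamma/\mu_1\qquad\text{whenever }\|v\|\le1/\mu.$$
Let $C_0=2(1+\Gamma/\sigma_c)$, and call iterate $j$ *large* if $h>\max\{1/\mu_1,C_0A_j\}$.

*A large iterate has a long step.* At such an iterate $\lambda=\mu^2h^2$. Split $F+Jd=(R_c,R_g)$ according to (1.5). The equation $J^T(F+Jd)=-\lambda d$ gives $\kappa\sigma_c\|R_c\|\le\lambda\rho+\Gamma\|R_g\|$. Since $h\le\kappa f_0$,
$$h\le\|R_c\|+\|R_g\|+\sqrt\lambda\,\rho\le\Big(1+\frac{\bar\mu f_0}{\sigma_c}\Big)h\mu\rho+\frac{C_0}{2}A_j.$$
Hence $\mu\rho\ge\theta:=\frac12(1+\bar\mu f_0/\sigma_c)^{-1}$. Put $\eta=p_0\theta^2$. If the step is accepted, then by (2.3) the next iterate $x_+$ satisfies
$$h_+^2\le(1-\eta)h^2,\qquad \mu^2\omega(x_+,\lambda)\le1-\eta.\tag{4.2}$$

*The merit value collapses.* Choose an integer $m\ge0$ with $(1-\eta)^m\bar\mu^2f_0^2\le\eta\sigma_c^2$. We claim that all iterates $j\ge m+1$ of the stage satisfy
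$$h\le H:=\max\{1/\mu_1,\ C_0A_m,\ A_{m+1}/\eta\}.$$
As $h$ is nonincreasing within a stage, we may assume that iterate $m+1$ exists and that iterates $0,\dots,m$ are all large. By (4.2), the parameter $\lambda$ of iterate $m$ satisfies $\lambda\le\eta\kappa^2\sigma_c^2$.

Let $x_+$ be iterate $m+1$, and evaluate $c$, $g$ and their derivatives there. Let $v$ attain $\psi(x_+,\lambda)$, and put $\tilde v=v-c'^+(c+c'v)$. Then $c+c'\tilde v=0$. By the Cauchy–Schwarz inequality and (4.2),
$$\|\tilde v\|\le\|v\|+\sqrt{\eta/\lambda}\,\|\kappa(c+c'v)\|\le\sqrt{(1+\eta)\,\omega(x_+,\lambda)}\le\frac{\sqrt{1-\eta^2}}{\mu}.$$
If $\mu h_+\le1$, the claim holds. Otherwise $\lambda_+=\mu^2h_+^2$, and using $\tilde v$ in the definition of $\psi(x_+,\lambda_+)$ gives
$$h_+^2\le A_{m+1}^2+(1-\eta^2)h_+^2.$$
So $h_+\le A_{m+1}/\eta$, which proves the claim.

*Passing to the next stage.* At every iterate,
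$$\|g\|\le\|R_g\|+\Gamma\rho\le h+\Gamma/\mu_1.\tag{4.3}$$
Hence $\|g\|\le\max\{A_m,H+\Gamma/\mu_1\}$ throughout the stage. The next stage starts at $x_1$ or at the last iterate of this one. By (4.1) and Lemma 2.4, the number of stages is bounded independently of $\kappa$. Induction over the stages completes the proof. ∎

**Theorem 4.3.** *Let Assumption 4.1 hold, and suppose that one of the following holds:*

*(i) $W$ is any nonsingular matrix with $\|W^{-1}\|\le1$, and $c(x_1)=0$;*

*(ii) $W=\kappa I$ with $\kappa\ge1$, and $x_1$ is arbitrary.*

*Then there is a constant $C$, independent of $W$, with the following properties.*

*(a) For $0<\varepsilon\le1$, all but at most $C\varepsilon^{-2}$ iterates are $\varepsilon$-nearly stationary.*

*(b) Suppose also that the Jacobian of the unweighted map $(c,g)$ has uniformly full row rank on each set $\{x:\|g(x)\|\le A\}$. Then $x_k$ converges to a solution $x^*$, and $\|x_k-x^*\|\le\varepsilon$ for $0<\varepsilon\le1/3$ and all $k\ge C+\log_3\ln(1/\varepsilon)$.*

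*Proof.* In case (i), $\|F_1\|=\|g(x_1)\|$. So (2.7) holds with constants independent of $W$, and (4.3), which is valid for any $W$, bounds $\|g(x_k)\|$. In case (ii), Lemma 4.2 gives the same two facts. Part (a) now follows from (4.1) and Theorem 2.6.

Since $\|W^{-1}\|\le1$, the weighting does not decrease the least singular value of the Jacobian. So part (b) follows from Theorem 3.2. ∎

Bounds like (b) are familiar for damped affine covariant Newton methods [4]. Here the same algorithm also satisfies (a), where the rank of $J$ may change and (1.1) may have no solution.

### 4.2. Comparison with the ratio tests on $\|F\|^2$

Consider Rosenbrock's system with weight $\kappa\ge1$:
$$F(\xi,\zeta)=\big(\kappa(\zeta-\xi^2),\ 1-\xi\big)^T.\tag{4.4}$$
Its only solution is $(1,1)$, and $\kappa=10$ gives the classical test problem.

**Theorem 4.4.** *For (4.4), the following statements hold.*

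*(a) From any fixed starting point, and for $0<\varepsilon\le1/3$, Algorithm 2.1 reaches distance $\varepsilon$ from the solution within $C+\log_3\ln(1/\varepsilon)$ iterations, with $C$ independent of $\kappa$.*

*(b) Start at $(-2,4)$ and compute the steps (1.2)–(1.3) with arbitrary $\lambda_k>0$. Suppose a step is accepted only if it reduces $\|F\|^2$ by at least $p_0\,Pred_k$. Then at least $(p_0\kappa^2/144)^{1/3}$ steps are accepted before an iterate comes within distance one of the solution.*

*Proof.* (a) Assumption 4.1 holds with $\sigma_c=\Gamma=1$, $L_c=2$ and $L_g=0$. The unweighted Jacobian has determinant one, so its least singular value is at least $(2+4\xi^2)^{-1/2}$. Theorem 4.3(b) therefore applies.

(b) We may assume $p_0\kappa^2\ge9$, since otherwise the bound is less than one. As $\|F_1\|^2=9$, the sum of $Pred_k$ over the accepted steps is at most $9/p_0$.

Fix an accepted step and drop the index $k$. The normal equations give
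$$Pred=\|Jd\|^2+2\lambda\|d\|^2+\|J\hat d\|^2+2\lambda\|\hat d\|^2.$$
Put $b=(Pred/\kappa^2)^{1/4}\le1$, $d=(v,w)$ and $\hat d=(\hat v,\hat w)$. We claim that $|v+\hat v|\le4b$. If $\lambda>\kappa^2$, this follows from $\|s\|^2\le Pred/\lambda\le b^4$.

Let $\lambda\le\kappa^2$. We have $F(y)=F+Jd-(\kappa v^2,0)^T$. The second rows of (1.2) and (1.3) read
$$\kappa(F+Jd)_1=-\lambda w,\qquad \kappa(F(y)+J\hat d)_1=-\lambda\hat w.$$
Therefore
$$\kappa v^2=(J\hat d)_1+\lambda(\hat w-w)/\kappa\le\|J\hat d\|+\sqrt\lambda\|\hat d\|+\sqrt\lambda\|d\|\le\sqrt{2\,Pred},$$
that is, $v^2\le\sqrt2\,b^2$.

For any $z\in\mathbb R^2$, the first component of $-(J^TJ+\lambda I)^{-1}J^Tz$ equals $\alpha z_2+\beta z_1/\kappa$, where
$$\alpha=\frac{\kappa^2+\lambda}{\Delta},\qquad \beta=\frac{2\kappa^2\lambda\xi}{\Delta},\qquad \Delta=(1+\lambda)(\kappa^2+\lambda)+4\kappa^2\lambda\xi^2.$$
Here $0<\alpha\le1$ and $|\beta|\le1/2$. Applying this to $z=F(y)-F$ gives
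$$\hat v=(1-\alpha)v+\beta\big((Jd)_1/\kappa-v^2\big).$$
Hence $|v+\hat v|\le2|v|+(b^2+v^2)/2\le4b$, as claimed.

To come within distance one of the solution, $\xi$ must increase by at least $2$. If this takes $N$ accepted steps, Hölder's inequality gives
$$2\le4\sum b_k\le4N^{3/4}\Big(\frac{9}{p_0\kappa^2}\Big)^{1/4}.$$
Thus $N^3\ge p_0\kappa^2/144$. ∎

At the end of Section 2 of [6] it is suggested that the usual predicted reduction $\|F_k\|^2-\|F_k+J_ks_k\|^2$ may replace (1.4) in computations. Without a safeguard on its sign, this replacement loses global convergence. Recall that the algorithm of [6] has a threshold $p_2\in[p_0,1)$, and that it accepts the step and does not increase $\mu_k$ when the ratio of actual to predicted reduction exceeds $p_2$.

**Proposition 4.5.** *Fix any parameters for the algorithm of [6], and use the usual predicted reduction in its ratio. There is a smooth $F:\mathbb R\to\mathbb R$, with $F''$ bounded and $F'$ between two positive constants, and an interval of starting points from which $\inf_k|J_kF_k|>0$.*

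*Proof.* Choose a smooth $G$ with these derivative bounds such that
$$G(t)=1+\tfrac13(t-1)\ \text{near }1,\qquad G(t)=2+\tfrac65(t-4)\ \text{near }4,\qquad G(-2)=-2,\qquad G(\tfrac73)=\tfrac85.$$
This is possible because the prescribed values increase and the prescribed slopes are positive. Let $F(x)=G(\kappa x)$. In the variable $t=\kappa x$, the iteration is that for $G$ with LM parameter $\lambda/\kappa^2$.

Suppose first that this parameter is zero. Every $t$ near $1$ is sent through $-2$ to $4$. At $t=1$ the actual and predicted reductions both equal $-3$. Every $t$ near $4$ is sent through $7/3$ to $1$. At $t=4$ the two reductions are $3$ and $36/25$. Both ratios exceed $p_2$.

By continuity and compactness, there are small closed intervals about $1$ and $4$ with the following property: for all sufficiently small values of $\lambda/\kappa^2$, each interval is mapped into the other with a ratio above $p_2$. While the iterates stay in these intervals, $\mu_k\le\mu_1$ and $\lambda_k\le3^\delta\mu_1$. So for large $\kappa$ they never leave them, and $|J_kF_k|$ is bounded away from zero. ∎
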